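\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\ind}{\mathbf 1}
\allowdisplaybreaks

\title{\Large\bf Design-based exactness of the two-sided Wilcoxon test under the weak null in large balanced experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wilcoxon--Mann--Whitney test is exact when treatment affects no unit, but under independent sampling it is not valid for the weak null hypothesis that the win probability equals one half. We study the test under complete randomization of $N$ units to two equal arms, with fixed potential outcomes and unrestricted effect heterogeneity. When no treated outcome ties a control outcome, we prove that the two-sided test with its tabulated critical value has level at most $\alpha$ under the weak null, with no remainder term, whenever $N\geq N_{\rm test}(\alpha)$. The threshold does not depend on the population. We do not compute it at a given level, but show that $N_{\rm test}(\alpha)\sim(12/5)\log^2(1/\alpha)$ as $\alpha\to0$. The same table gives an exact confidence interval for the win probability under strict, lexicographic and margin comparisons, above a threshold asymptotic to $(27/5)\log^2(1/\alpha)$. For large $N$, widening this interval by $N^{-3/2+\varepsilon}$ makes it exact for every comparison function with values in $[0,1]$. The exponent $3/2$ cannot be improved uniformly over an interval of levels, and the test fails at every unequal limiting allocation.
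\end{abstract}

\section{Introduction}

Randomization supports two kinds of inference. Fisher's is exact but concerns the sharp null of no effect on any unit. Neyman's concerns an aggregate effect and allows heterogeneity, but usually relies on a normal approximation, as does its combination with randomization tests through studentization \citep{WuDing}. Exact results between the two are scarce. One can maximize over all compatible tables of binary outcomes \citep{RH}, bound every individual effect \citep{Caughey}, or use concentration inequalities for bounded outcomes \citep{Sandoval,Freidling}. Closest to the present work, \citet{SDT} proved that Fisher's exact test is valid for a zero average effect in every balanced experiment with binary outcomes. They describe validity beyond the binary case as a remaining challenge.

For continuous and prioritized outcomes, a common aggregate effect is the probability that a treated outcome beats a control outcome. Generalized pairwise comparisons extend it to arbitrary scoring rules \citep{Buyse,Pocock}. \citet{ChenLi} developed the design-based theory of these estimands, including the exact randomization variance, optimal linear covariate adjustment, and Wald intervals that are asymptotically conservative under a nondegeneracy condition. The oldest procedure in the area, the test of \citet{Wilcoxon} and \citet{MW}, is generally regarded as unsuitable for such inference. With independent samples of equal size and win probability $1/2$, its limiting size at nominal level $0.05$ can be $0.11$ \citep{Pratt}. The standard remedies enlarge its variance \citep{Potthoff} or studentize it \citep{BM,CR}.

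An exact design-based result faces three obstacles. First, under heterogeneous effects the statistic is a quadratic polynomial in the assignments, with most coefficients unobserved. Second, a population satisfying the weak null can have a variance within a factor $1-O(N^{-3})$ of the Wilcoxon variance, a gap far below the error of a normal approximation. Third, skewness and discreteness can each outweigh a reduction in variance, so a variance bound does not settle the matter. We therefore ask: \emph{does Wilcoxon's table, unchanged, give exact inference on the win probability of a finite population, and if so, for which sample sizes and levels?}

The answer is yes for two-sided inference in sufficiently large balanced experiments with untied outcomes. The sharp null is then exactly least favorable within the weak null (Theorem \ref{thm:test}). Exact intervals follow for the median pairwise difference and for the win probability, and a correction of smaller order than the width covers all bounded comparison functions (Corollary \ref{cor:hl} and Theorem \ref{thm:int}). Unlike the binary case, a lower bound on the sample size is necessary, and we find its leading constant as the level tends to zero (Theorem \ref{thm:sharp}). The proofs rest on an expansion of the \emph{difference} between the randomization tail and the Wilcoxon tail, whose error shrinks with the distance of the population from the sharp null.

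\section{Pairwise comparisons in a balanced experiment}

\subsection{Set-up and estimand}

There are $N=2n$ units with fixed potential outcomes $Y_i(1)$ and $Y_i(0)$. The assignment $(A_1,\ldots,A_N)$ is uniform over binary vectors with $n$ ones. Given a comparison function $w$ with values in $[0,1]$, put $W_{ij}=w\{Y_i(1),Y_j(0)\}$ for $i\neq j$. We call the array $W$ the \emph{population}. The estimand and its unbiased estimator are those of \citet{ChenLi}:
\[
\lambda=\frac1{N(N-1)}\sum_{i\neq j}W_{ij},\qquad
\widehat\lambda=\frac{U}{n^2},\qquad U=\sum_{i\neq j}A_i(1-A_j)W_{ij}.
\]
The weak null is $\lambda=1/2$.

A population is a \emph{ranking} if $W_{ij}=\ind(i>j)$ after relabeling, as happens under the sharp null with distinct outcomes. In that case $U$ has the Wilcoxon null distribution, and we denote it by $U_0$. The tabulated critical value $c_\alpha$ is the smallest $x>0$ such that $n^2/2+x$ is an integer and $\PP(|U_0-n^2/2|\geq x)\leq\alpha$. The attained level is
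\[
\alpha_N=\PP(|U_0-n^2/2|\geq c_\alpha)\leq\alpha .
\]

\subsection{Examples of comparison functions}

A population is of \emph{threshold type} if there are real numbers $x_i,y_i$ with
\[
W_{ij}=\ind(y_i>x_j)\qquad(i\neq j).
\]
This restricts the comparison rule and places no condition on the treatment effects. It holds for the strict comparison of real outcomes, and hence for the usual Mann--Whitney score when no treated outcome ties a control outcome. It holds for the margin rule $\ind\{Y_i(1)>Y_j(0)+m\}$. It also holds for the strict lexicographic rule on prioritized outcomes, because a finite totally ordered set embeds in the real line. Scores that split ties or average several outcomes need not be of threshold type. They are covered by Theorem \ref{thm:int}(b).

\subsection{The statistic and its variance deficit}

Let $\xi_i=2A_i-1$. Define matrices with zero diagonal by
\[
H_{ij}=W_{ij}-W_{ji},\qquad B_{ij}=W_{ij}+W_{ji}-1,
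\]
and put $d_i=\sum_jH_{ij}$, $b_i=\sum_j|B_{ij}|$, $\beta=\sum_{i<j}B_{ij}$ and $Q(v)=\sum_{i<j}B_{ij}v_iv_j$. Since $4A_i(1-A_j)=(1+\xi_i)(1-\xi_j)$ and $\sum_{i<j}\xi_i\xi_j=-N/2$,
\begin{equation}\label{eq:dec}
4U=N^2/2+\beta+T,\qquad T=L-Q(\xi),\qquad L=\sum_id_i\xi_i .
\end{equation}
Here $\E T=\beta/(N-1)$, and the weak null is equivalent to $\beta=0$.

A ranking has $B=0$ and $d_i=r_i$, where $r_i=2i-N-1$. Write $T_0=\sum_ir_i\xi_i$ and
\[
\sigma^2=\|r\|^2=\frac{N(N^2-1)}3,\qquad \delta=\sigma^2-\|d\|^2,\qquad F=\sum_{i<j}B_{ij}^2,\qquad D=\delta-F .
\]
We call $D$ the \emph{deficit}. It would equal ${\rm var}(T_0)-{\rm var}(T)$ if the signs were independent, and the third cumulant of $T$ would then have leading term $-6Q(d)$. The next result bounds this skewness by the deficit.

\begin{proposition}\label{prop:def}
The following hold for every population.
\begin{enumerate}
\item[(a)] The vector $d$ is majorized by $r$. For every complex $C^2$ function $f$ on $[-N,N]$,
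\[
\Big|\sum_if(d_i)-\sum_if(r_i)\Big|\leq\frac\delta2\sup|f''| .
\]
If the units are labeled so that $d$ is nondecreasing, then $\|d-r\|^2\leq\delta$.
\item[(b)] $F\leq D\leq\delta\leq2D$ and $\sum_ib_i^2\leq3D$.
\item[(c)] $Q(d)^2\leq(3/20)DN^5$. Along sequences with $\beta=0$ and $D=o(N^3)$, we have $Q(d)^2\leq\{1/15+o(1)\}DN^5$.
\item[(d)] A population of threshold type has $B_{ij}\in\{0,\pm1\}$ and can be labeled so that $|d_i-r_i|\leq b_i$ for all $i$. It is a ranking or has $D\geq1$.
\end{enumerate}
\end{proposition}

The proof is in \S S1. The majorization in (a) is the score inequality of \citet{Landau}, and (b) extends the count of triads in \citet{KBS}.

\section{Exact inference from the Wilcoxon table}

\subsection{The test of the weak null}

\begin{theorem}\label{thm:test}
For every $\varepsilon\in(0,1)$ there is $N_\varepsilon$ with the following property. Let $0<\alpha\leq1-\varepsilon$, and let $N$ be even with
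\[
N\geq\max\big\{N_\varepsilon,\ (12/5+\varepsilon)\log^2(1/\alpha)\big\}.
\]
Then every population of threshold type with $\lambda=1/2$ satisfies
\[
\PP\big(|U-n^2/2|\geq c_\alpha\big)\leq\alpha_N ,
\]
with equality if and only if it is a ranking.
\end{theorem}

The proof occupies \S\S S2--S5. The bound has no error term and needs no nondegeneracy condition. It does not conflict with \citet{Pratt}, because $\lambda$ describes the units in the experiment, and sampling those units from a larger population adds variation.

Inverting the test gives the classical interval associated with the estimator of \citet{HL}. Its usual justification assumes a constant treatment effect, which can now be dropped.

\begin{corollary}\label{cor:hl}
Let $N$ and $\alpha$ be as in Theorem \ref{thm:test}, and let the potential outcomes be arbitrary real numbers, with ties allowed. Let $\Delta^*$ be the midpoint of the two middle values of $\{Y_i(1)-Y_j(0):i\neq j\}$. Let $\Delta_{(1)}\leq\cdots\leq\Delta_{(n^2)}$ be the observed treated-minus-control differences, with $\Delta_{(0)}=-\infty$ and $\Delta_{(n^2+1)}=\infty$. Then, for $j=n^2/2-c_\alpha+1$,
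\[
\PP\{\Delta_{(j)}\leq\Delta^*\leq\Delta_{(n^2+1-j)}\}\geq1-\alpha .
\]
\end{corollary}

\subsection{Confidence intervals for the win probability}

\begin{theorem}\label{thm:int}
For every $\varepsilon\in(0,1)$ there is $N_\varepsilon$ with the following property. Let $0<\alpha\leq1-\varepsilon$, and let $N$ be even with
\[
N\geq\max\big\{N_\varepsilon,\ (27/5+\varepsilon)\log^2(1/\alpha)\big\}.
\]
\begin{enumerate}
\item[(a)] Every population of threshold type satisfies $\PP(|\widehat\lambda-\lambda|\leq c_\alpha/n^2)\geq1-\alpha$.
\item[(b)] Every population with scores in $[0,1]$ satisfies $\PP(|\widehat\lambda-\lambda|\leq c_\alpha/n^2+N^{-3/2+\varepsilon})\geq1-\alpha$.
\end{enumerate}
\end{theorem}

Corollary \ref{cor:hl} and Theorem \ref{thm:int} are proved in \S S5. At a fixed level, and for $\varepsilon<1$, both half-widths are asymptotic to $z_{1-\alpha/2}(3N)^{-1/2}$, so the normal quantile is not inflated. A constant half-width below $(c_\alpha-1)/n^2$ already fails for a ranking. Part (a) is therefore within $n^{-2}$ of the best constant half-width around $\widehat\lambda$.

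Part (b) allows ties, graded scores and nontransitive rules. When $w(y,y')+w(y',y)=1$, either interval transforms into one for the net benefit $2\lambda-1$ or the win odds $\lambda/(1-\lambda)$.

\subsection{How large the experiment must be}

Some lower bound on $N$ is needed. Take $N=8$ and
\[
Y(1)=(4,2,2,2,2,2,0,0),\qquad Y(0)=(5,3,5,1,1,1,1,1).
\]
Exactly $28$ of the $56$ comparisons are wins, so $\lambda=1/2$. Treating units $1,2,3$ and one of $4,5,6$ gives $U=16$. The test of level $2/70$ thus rejects with probability at least $3/70$.

Let $N_{\rm test}(\alpha)$ be the smallest positive integer such that, for all even $N\geq N_{\rm test}(\alpha)$, the test has level at most $\alpha$ on every population of threshold type with $\lambda=1/2$. Define $N_{\rm int}(\alpha)$ in the same way for the coverage statement of Theorem \ref{thm:int}(a).

\begin{theorem}\label{thm:sharp}
Both thresholds are finite for every $\alpha\in(0,1)$. As $\alpha\to0$,
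\[
N_{\rm test}(\alpha)\sim\frac{12}5\log^2\frac1\alpha,\qquad N_{\rm int}(\alpha)\sim\frac{27}5\log^2\frac1\alpha .
\]
The lower bounds already hold for real outcomes that are all distinct.
\end{theorem}

The proof is in \S S6. The constants can be read from Proposition \ref{prop:exp} below. At $z$ standard deviations, with $z$ large and $\theta=z/\sigma$, heterogeneity multiplies the two-sided tail by approximately
\[
\exp(-\theta^2D/2)\,\cosh\{\theta^3Q(d)\}.
\]
The first factor is the gain from the deficit. The second is the cost of skewness, which enters only at second order because the two tails are added. The gain prevails when $\theta^4Q(d)^2<D$. Under the weak null, Proposition \ref{prop:def}(c) reduces this to $3z^4/5<N$, and $z^2\sim2\log(1/\alpha)$.

\begin{remark}
The proofs give no numerical value for $N_\varepsilon$. The expression $(12/5)\log^2(1/\alpha)$ is about $22$ at $\alpha=0.05$ and about $680$ at $\alpha=5\times10^{-8}$. These are values of an asymptotic formula and are not certified sample sizes.
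\end{remark}

\subsection{Why balance and the extra width are needed}

\begin{proposition}\label{prop:lim}
\begin{enumerate}
\item[(a)] Fix $\alpha\in(0,1)$, and suppose that the treated fraction tends to $\pi_1\in(0,1)$ with $\pi_1\neq1/2$. There are populations with distinct real outcomes and $\lambda=1/2$ on which the two-sided Wilcoxon test has limiting rejection probability above $\alpha$.
\item[(b)] Fix $0<\alpha_1<\alpha_2<1$ and $0\leq e_N=o(N^{-3/2})$. For infinitely many even $N$, there are a level $\alpha\in[\alpha_1,\alpha_2]$ and a population with scores in $\{0,1/2,1\}$ such that, with equal arms, $\PP(|\widehat\lambda-\lambda|\leq c_\alpha/n^2+e_N)<1-\alpha$.
\end{enumerate}
\end{proposition}

The proof is in \S S7. In part (b), groups of tied outcomes confine the statistic to a coarse lattice, and this costs more than the deficit saves. A main step toward Theorem \ref{thm:test} is to show that populations of threshold type cannot behave in this way.

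\section{Discussion}

In a sufficiently large balanced trial with untied outcomes, the ordinary two-sided Wilcoxon test is an exact test of the weak null for the participants' win probability. Its table also gives an exact interval for that probability. With a correction of smaller order, the interval applies to any bounded generalized pairwise comparison.

These intervals have constant width. The Wald intervals of \citet{ChenLi} can be shorter when covariates are predictive, ties are frequent, or $\lambda$ is far from $1/2$. Exact versions of their adjusted intervals remain open, as does the numerical value of $N_{\rm test}(0.05)$. Our argument uses cancellation between the two tails and makes no claim of exactness for the one-sided test at its nominal level.

\section*{Supplementary material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{S1\quad Proof of Proposition \ref{prop:def}}

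We use $|H_{ij}|+|B_{ij}|=\max(|2W_{ij}-1|,|2W_{ji}-1|)\leq1$.

(a) For any set $I$, $\sum_{i\in I}d_i=\sum_{i\in I,j\notin I}H_{ij}\leq|I|(N-|I|)$. The right side is the sum of the $|I|$ largest $r_i$, and both vectors sum to zero. So $r$ majorizes $d$, and sums of convex functions are larger at $r$. Apply this to $x^2\sup|f''|/2-{\rm Re}\{e^{\ii\phi}f(x)\}$ for every real $\phi$ to obtain the displayed bound. If $d$ is nondecreasing, summation by parts gives $\langle r-d,d\rangle\geq0$. Hence $\delta=\|r-d\|^2+2\langle r-d,d\rangle\geq\|r-d\|^2$.

(b) For a triple $\{i,j,k\}$ put $e_H=H_{ij}H_{ik}+H_{ji}H_{jk}+H_{ki}H_{kj}$. Define $e_B$ in the same way from the entries $|B_{ij}|$. The quantity $e_H+e_B/3$ is affine in each of the three pairs $(H_{ij},|B_{ij}|)$, and each pair lies in the triangle with vertices $(\pm1,0)$ and $(0,1)$. At the vertices there are three cases.
\begin{itemize}
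\item If at most one pair is $(0,1)$, then $e_B=0$ and $e_H\in\{1,-1,-3\}$.
\item If two pairs are $(0,1)$, then $e_H=0$ and $e_B=1$.
\item If all three are $(0,1)$, then $e_H=0$ and $e_B=3$.
\end{itemize}
Thus $1-e_H\geq e_B/3\geq0$ always. Since $\sigma^2=2\binom N2+2\binom N3$,
\[
\delta=2\sum_{i<j}(1-H_{ij}^2)+2\sum_{\rm triples}(1-e_H)\geq2F+\frac23\sum_{\rm triples}e_B=2F+\frac13\Big(\sum_ib_i^2-2F\Big).
\]
This gives $\delta\geq2F$ and $D\geq\sum_ib_i^2/3$, which imply (b).

(c) We have $|Q(d)|\leq\frac12\sum_ib_id_i^2$ and $\sum_id_i^4\leq\sum_ir_i^4\leq N^5/5$. The Cauchy--Schwarz inequality and (b) give the first claim.

If $\beta=0$, then $Q(d)=\sum_{i<j}B_{ij}(d_id_j-N^2/3)$, and so
\[
|Q(d)|\leq\frac12\sum_ib_i|d_i^2-N^2/3|+\frac12\sum_{i<j}|B_{ij}|(d_i-d_j)^2 .
\]
By (a), $\sum_i(d_i^2-N^2/3)^2=\{4/45+o(1)\}N^5$. The first term is therefore at most $[\{1/15+o(1)\}DN^5]^{1/2}$. With $d$ nondecreasing,
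\[
\delta=\langle r-d,r+d\rangle=\sum_{i>j}(1-H_{ij})(r_i-r_j+d_i-d_j)\geq\sum_{i>j}|B_{ij}|(d_i-d_j).
\]
Hence the second term is at most $N\delta\leq2ND=o\{(DN^5)^{1/2}\}$.

(d) Label the units so that $x_i+y_i$ is nondecreasing. If $H_{ij}=1$, then $y_i>x_j$ and $x_i\geq y_j$, so $i>j$. Therefore $H_{ij}={\rm sign}(i-j)(1-|B_{ij}|)$, which gives $|d_i-r_i|\leq b_i$. If $B=0$, the population is a ranking. Otherwise $D\geq F\geq1$.\qed

\subsection*{S2\quad Tilting and low frequencies}

In \S\S S2--S4 we consider a sequence of populations with even $N\to\infty$. We also fix a sequence $t\in4\Z-N^2/2$, which is the lattice of $T_0$, such that
\begin{equation}\label{eq:range}
c_0\leq t/\sigma\leq C_0N^{1/4}
\end{equation}
for positive constants $c_0,C_0$. Fix $\gamma\in(0,0.01]$. The letters $c,C$ denote positive constants that may depend on $c_0,C_0,\gamma$. Inequalities are asserted for large $N$.

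We use three standard inequalities. For independent signs with mean vector $\mu$, the Hanson--Wright inequality \citep{RV} and Hoeffding's lemma give
\begin{equation}\label{eq:hw}
\E\exp\{c|Q(\xi-\mu)|/F^{1/2}\}\leq C,\qquad \E\exp\langle v,\xi-\mu\rangle\leq\exp(\|v\|^2/2),
\end{equation}
where $0/0=0$. Next, suppose that $f_i\geq0$ are functions of independent variables and that each variable enters at most $p$ of them. Then \citep{Finner}
\begin{equation}\label{eq:finner}
\E\prod_if_i\leq\prod_i(\E f_i^p)^{1/p}.
\end{equation}

Let $\theta>0$ solve $\sum_ir_i\tanh(\theta r_i)=t$. Then $\theta=t\sigma^{-2}\{1+O(N^{-1/2})\}$, so $cN^{-3/2}\leq\theta\leq CN^{-5/4}$. Define
\[
z=\theta\sigma,\quad \eta=\theta^2D,\quad q=\theta^2Q(d),\quad M=\prod_i\cosh(\theta r_i),\quad \Lambda=\frac{Me^{-\theta t}}{z\sqrt{2\pi}} .
\]
Taylor expansion gives $\log(Me^{-\theta t})=-z^2/2+O(z^4/N)$. Also $\eta\leq z^2\leq CN^{1/2}$.

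Put $T^\pm=L\mp Q(\xi)$. Then $T^+=T$, and reversing all signs shows that $T^-$ has the law of $-T$. Let $\E^*$ refer to independent uniform signs, and define
\[
G_\pm(\zeta,u)=\E^*\exp\Big(\zeta T^\pm+\ii u\sum_i\xi_i\Big),\qquad G_0(\zeta,u)=\prod_i\cosh(\zeta r_i+\ii u).
\]
Throughout, $\zeta=\theta+\ii s$ with $s$ real. As in \citet{ER}, conditioning on $\sum_i\xi_i=0$ gives
\begin{equation}\label{eq:slice}
\E e^{\zeta T^\pm}=\frac1{\pi\varpi}\int_{-\pi/2}^{\pi/2}G_\pm(\zeta,u)\,du,\qquad \varpi=\binom Nn2^{-N}\sim\Big(\frac2{\pi N}\Big)^{1/2}.
\end{equation}

Let $\E_\theta$ refer to independent signs with means $\mu_i=\tanh(\theta d_i)=O(N^{-1/4})$, and put
\[
V_0=Q(\xi)-Q(\mu)=Q(\xi-\mu)+\langle B\mu,\xi-\mu\rangle .
\]
Proposition \ref{prop:def} gives $\sum_{i<j}|B_{ij}|\leq(ND)^{1/2}$ and
\begin{equation}\label{eq:basic}
\theta|q|\leq C\eta^{1/2},\qquad |Q(\mu)-q|\leq C(D/N)^{1/2},\qquad \|B\mu\|\leq N(3\eta)^{1/2}.
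\end{equation}
The middle bound uses $\mu_i\mu_j-\theta^2d_id_j=O(N^{-1})$. Part (a) of that proposition, applied to $\log\cosh(\theta x)-\theta^2x^2/2$, gives $\prod_i\cosh(\theta d_i)\leq Me^{-2\eta/5}$. Since $\theta F^{1/2}\leq\theta N\to0$ and $\theta\|B\mu\|\leq C$, \eqref{eq:hw} and the Cauchy--Schwarz inequality give $\E_\theta e^{\pm\theta V_0}\leq C$. Therefore
\begin{equation}\label{eq:crude}
e^{\theta|Q(\mu)|}\prod_i\cosh(\theta d_i)\leq CMe^{-\eta/3},\qquad |G_\pm(\zeta,u)|\leq G_\pm(\theta,0)\leq CMe^{-\eta/3}.
\end{equation}

The delicate populations are those with
\begin{equation}\label{eq:small}
D=o(N^3)\qquad\text{and}\qquad\eta\leq\log^2N .
\end{equation}
For them, \eqref{eq:hw} and \eqref{eq:basic} give
\begin{equation}\label{eq:v0}
\E_\theta\exp\{c|V_0|/(N\log N)\}\leq C .
\end{equation}
Let $\mathcal P$ be the Taylor polynomial of the exponential of degree $249$. Since $|e^X-\mathcal P(X)|\leq|X|^{250}e^{|X|}$,
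\begin{equation}\label{eq:taylor}
\E_\theta\exp(N^{0.04}|X|)\leq C\quad\Longrightarrow\quad\E_\theta|e^X-\mathcal P(X)|=O(N^{-10}).
\end{equation}
Define the central region $\mathcal C=\{(s,u):\sigma|s|\leq N^\gamma,\ N^{1/2}|u|\leq N^\gamma\}$.

\begin{lemma}\label{lem:low}
Assume \eqref{eq:small}. Uniformly on $\mathcal C$,
\begin{align*}
G_0(\zeta,u)e^{-\zeta t}&=\{1+o(1)\}Me^{-\theta t}\exp\{-(\sigma^2s^2+Nu^2)/2\},\\
G_\pm(\zeta,u)&=G_0(\zeta,u)\exp\big\{-\zeta^2D/2\mp\zeta\widetilde q+O(N^{-1/5}|\zeta|^2D)\big\}+O(N^{-10}M).
\end{align*}
Here $\widetilde q=\widetilde q(\zeta,u)$ is the same for both signs, and $\widetilde q-q=O(N^{-1/5}D^{1/2})$.
\end{lemma}

\begin{proof}
For the first claim, expand $\log\cosh$ about $\theta r_i$ in the increment $\ii(sr_i+u)=O(N^{\gamma-1/2})$. The linear terms sum to $\ii st$, by the choice of $\theta$ and the symmetry of $r$. The other terms sum to $-(\sigma^2s^2+Nu^2)/2+O(N^{3\gamma-1/2})$.

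For the second claim, note that $|\zeta|\leq CN^{-5/4}$ and $|\zeta|^2D\leq CN^{2\gamma}$ on $\mathcal C$. Put $h_i=\zeta d_i+\ii u$ and $m_i=\tanh h_i$. Both are $O(N^{-1/4})$. Proposition \ref{prop:def}(a), applied to $\log\cosh(\zeta x+\ii u)-\zeta^2x^2/2$, gives
\begin{equation}\label{eq:lin}
\prod_i\cosh h_i=G_0(\zeta,u)\exp\{-\zeta^2\delta/2+O(N^{-1/2}|\zeta|^2D)\}.
\end{equation}

Set $\widetilde q=Q(m)$ and $V=Q(\xi)-\widetilde q$. As $m_i-\mu_i=O(N^{\gamma-1/2})$, we have $|\widetilde q-Q(\mu)|\leq CN^{\gamma-1/4}D^{1/2}$. With \eqref{eq:basic}, this proves the bound on $\widetilde q-q$. It also gives ${\rm Re}(\zeta\widetilde q)=\theta Q(\mu)+o(1)$ and, with \eqref{eq:v0}, shows that \eqref{eq:taylor} applies to $X=\mp\zeta V$.

Let $\E_h$ denote integration against the complex product measure $\prod_i(1+m_i\xi_i)/2$. Bounding the Taylor remainder under $\E_\theta$ and using \eqref{eq:crude}, we get
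\begin{equation}\label{eq:poly}
G_\pm(\zeta,u)=e^{\mp\zeta\widetilde q}\Big(\prod_i\cosh h_i\Big)\E_h\mathcal P(\mp\zeta V)+O(N^{-10}M).
\end{equation}
Now $V=Q(\xi-m)+\sum_i(Bm)_i(\xi_i-m_i)$ and $\|Bm\|^2\leq CN^{-1/2}D$. Hence $\E_hV=0$ and
\[
\E_hV^2=\sum_{i<j}B_{ij}^2(1-m_i^2)(1-m_j^2)+\sum_i(Bm)_i^2(1-m_i^2)=F+O(N^{-1/2}D).
\]

Put $v^2=F+\|Bm\|^2$. We claim that $|\E_hV^j|\leq Cv^j$ for $j<250$. Expand $V^j$ and group the terms by which indices coincide. A term vanishes unless every index occurs in at least two of its $j$ coefficients, and the moments in the remaining terms are bounded. For each pattern, sum the absolute coefficients over one index at a time, using the Cauchy--Schwarz inequality. The result is at most the product of the Euclidean norms of the $j$ coefficient arrays, which proves the claim.

Since $v^2\leq CD$, $|\zeta|v\leq N^{-1/5}$ and $|\zeta|^2F=O(N^{-1/2})$, it follows that
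\[
\E_h\mathcal P(\mp\zeta V)=\exp\{\zeta^2F/2+O(N^{-1/5}|\zeta|^2D)\}.
\]
Insert this and \eqref{eq:lin} into \eqref{eq:poly}, and use $D=\delta-F$.
\end{proof}

\subsection*{S3\quad High frequencies}

Put $k=\max\{1,(D/N)^{1/2}\}$.

\begin{lemma}\label{lem:high}
Assume \eqref{eq:small}. Then $G_\pm(\zeta,u)=O(N^{-10}M)$ uniformly over $(s,u)\notin\mathcal C$ with $|u|\leq\pi/2$, provided that either
\begin{enumerate}
\item[(i)] $|s|\leq N^{-\gamma}/k$, or
\item[(ii)] the population is of threshold type and $|s|\leq\min(\pi/4,N^{0.55}/k^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each of three cases we choose a polynomial $Q'$ of degree at most two such that \eqref{eq:taylor} applies to $X=\mp(\theta V_0+\ii sQ')$. Put
\[
\Psi=s[L\mp\{Q(\xi)-Q'\}]+u\sum_i\xi_i .
\]
By \eqref{eq:crude}, $|G_\pm|\leq CM|\E_\theta e^{X+\ii\Psi}|$. We may replace $e^X$ by $\mathcal P(X)$. This polynomial is a combination of monomials in at most $500$ signs, with coefficients of total size $N^{O(1)}$. It therefore suffices to prove that
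\begin{equation}\label{eq:goal}
|\E_\theta(e^{\ii\Psi}\mid\xi_j,\ j\in S)|\leq\exp(-cN^c)
\end{equation}
for every set $S$ of at most $500$ units.

\emph{Case 1: $|s|\leq N^{-1.05}$.} Take $Q'=V_0$, as permitted by \eqref{eq:v0}. Up to a constant, $\Psi=\sum_i(sd_i+u)\xi_i$, and $|sd_i+u|\leq2$. Each sign satisfies
\begin{equation}\label{eq:one}
|\E_\theta e^{\ii x\xi_i}|^2=1-(1-\mu_i^2)\sin^2x .
\end{equation}
Since $\|d\|^2\sim\sigma^2$, we have $\sum_i(sd_i+u)^2=s^2\|d\|^2+Nu^2\geq cN^{2\gamma}$ outside $\mathcal C$. This gives \eqref{eq:goal}.

From now on let $|s|>N^{-1.05}$, and define
\[
g=\min\{\lceil1/(4|s|)\rceil,\lfloor N/4\rfloor\},\qquad\text{so that}\qquad N^{-0.05}/5\leq g|s|\leq\pi/4 .
\]
If (i) holds, label the units so that $d$ is nondecreasing. Otherwise use the labeling of Proposition \ref{prop:def}(d). Call $i$ \emph{good} if $|d_i-r_i|+b_i\leq g/4$, and \emph{bad} otherwise. Under (i), $\sum_i(|d_i-r_i|+b_i)^2\leq10Nk^2$ and $g/k\to\infty$, so only $o(N)$ units are bad.

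\emph{Case 2: at most $N/10$ units are bad.} Cutting $\{1,\ldots,N\}$ into runs of length $2g$ produces at least $N/3$ disjoint pairs $\{i,i+g\}$. At least $N/5$ of them consist of good units. Choose $\lfloor N^{1/4}\rfloor$ of these at random, and let $Q'$ consist of the terms of $Q(\xi)$ that join different chosen pairs.

Two given pairs are both chosen with probability $O(N^{-3/2})$, and good units have $|s|b_i\leq1$. For some choice, the absolute coefficients of $sQ'$ therefore sum to $O(N^{-1/2})$. Fix such a choice, so that \eqref{eq:taylor} applies.

Condition on all signs except those in chosen pairs disjoint from $S$. Then $\Psi$ is a sum of independent terms, one for each such pair. Switching a pair between $(1,-1)$ and $(-1,1)$ changes $\Psi$ by an amount whose absolute value lies in $[3g|s|,5g|s|]$, because $r_{i+g}-r_i=2g$ and both units are good. This amount is at distance at least $cN^{-0.05}$ from $2\pi\Z$. Each pair thus contributes a factor of modulus at most $1-cN^{-0.1}$, and the product is at most $\exp(-cN^{0.15})$.

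\emph{Case 3: more than $N/10$ units are bad.} Now (ii) holds and (i) fails. Hence $k\leq N^{0.56}$, $|s|\geq N^{-0.57}$ and $g=\lceil1/(4|s|)\rceil$. Take $Q'=0$. Join $i$ and $j$ by an edge when $B_{ij}\neq0$. Then $b_i$ is the degree of $i$, and bad units have $b_i>g/8$ by Proposition \ref{prop:def}(d).

Put $p=\lfloor N^{0.65}\rfloor$, and call $j$ \emph{usable} if $j\notin S$ and $b_j\leq p$. Since $k^2\leq4N^{0.55}g$, the other units have total degree at most
\[
3Nk^2/p+500p=o(Ng).
\]
So all but $o(N)$ bad units have more than $g/16$ usable neighbors. Place each usable unit in a set $J$ independently with probability $1/2$. With probability at least $1/4$, a given unit lies outside $J$ and has at least half of its usable neighbors in $J$. We can thus fix $J$ and a set $I$, disjoint from $J\cup S$, such that $|I|\geq N/50$ and every $i\in I$ has at least $g'=\lceil g/32\rceil$ neighbors in $J$.

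We now use the decoupling argument for quadratic phases; see \citet{CTV} and \citet{KSSS}. Condition on the signs outside $I\cup J$, and let $\xi'$ be an independent copy of $\xi$. The Cauchy--Schwarz inequality in $(\xi_i)_{i\in I}$, followed by \eqref{eq:one}, bounds the squared modulus of the conditional expectation of $e^{\ii\Psi}$ by
\begin{equation}\label{eq:dc}
\E\prod_{i\in I}\exp\{-c\sin^2(2sX_i)\},\qquad X_i=\sum_{j\in J}B_{ij}\frac{\xi_j-\xi'_j}2 .
\end{equation}

We claim that $\PP\{\sin^2(2sX_i)\geq c|s|\}\geq c$. The summands of $X_i$ with $B_{ij}\neq0$ are independent and symmetric on $\{0,\pm1\}$. Each is nonzero with probability in $[1/3,1/2]$. Condition on all but $g'$ of them, and let $Z$ be the sum of these $g'$.

If $g'=1$, consider the events $Z=1$ and $Z=0$. If $g'\geq2$, consider $Z\geq\sqrt{g'}/2$ and $Z\leq0$. Both events have probability at least $c$, by symmetry and the Paley--Zygmund inequality. A value of $2sX_i$ on the first event differs from any value on the second by at least $|s|\sqrt{g'}\geq(|s|/128)^{1/2}$ and by at most $\pi/2$. On the whole of one of the two events, $2sX_i$ is therefore at distance at least $c|s|^{1/2}$ from $\pi\Z$. This proves the claim.

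Each pair $(\xi_j,\xi_j')$ enters at most $p$ factors in \eqref{eq:dc}. Since $p|s|\to\infty$, the claim shows that the $p$th power of each factor has mean at most $1-c$. By \eqref{eq:finner}, the expression \eqref{eq:dc} is at most $(1-c)^{|I|/p}\leq\exp(-cN^{0.35})$. This proves \eqref{eq:goal}.
\end{proof}

\subsection*{S4\quad The difference of the two-sided tails}

\begin{proposition}\label{prop:exp}
Assume \eqref{eq:range}. Then
\begin{equation}\label{eq:null}
c\Lambda\leq\PP(|T_0|\geq t)\leq C\Lambda,\qquad \log\PP(|T_0|\geq t)=-z^2/2-\log z+O(1).
\end{equation}
Assume also \eqref{eq:small}. Let $t_\pm=t+\omega\pm a$, where $|\omega|\leq N$ and $|a|\leq|\omega|+(D/N)^{1/2}$. Suppose that either
\begin{enumerate}
\item[(L)] the population is of threshold type, and $t_+$ and $-t_-$ lie in the lattice $4\Z-N^2/2-\beta$ of $T$; or
\item[(C)] $\omega\geq N^{1/2+6\gamma}$.
\end{enumerate}
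Then, with $\nu=\min(1,\eta+\theta|\omega|)$,
\begin{equation}\label{eq:main}
\PP(T\geq t_+)+\PP(T\leq-t_-)-\PP(|T_0|\geq t)=2\Lambda\big\{e^{-\theta\omega-\eta/2}\cosh(\theta q)-1+o(\nu)\big\}.
\end{equation}
\end{proposition}

\begin{proof}
Under (L), $\omega$ is an even integer. By Proposition \ref{prop:def}(d), either $\nu\geq cN^{-3}$, or the population is a ranking with $\omega=a=0$. In the latter case \eqref{eq:main} is trivial. Under (C) we also have $\nu\geq cN^{-3}$. Errors of order $N^{-9}Me^{-\theta t}$ can therefore be treated as $o(\Lambda\nu)$.

\emph{Step 1: smoothing.} Put $\ell_0=DN^{-3/2-\gamma}$ under (L), and $\ell_0=DN^{-3/2-\gamma}+N^{1/2+5\gamma}$ under (C). Let $\ell=\min(1+\lfloor\ell_0\rfloor,\lfloor N^{1.1}\rfloor)$. The bounds on $\theta$ give
\begin{equation}\label{eq:ell}
\theta(\ell-1)=o(\nu).
\end{equation}
Let $R$ be the sum of $\lceil10/\gamma\rceil$ independent variables, also independent of $\xi$. They are uniform on $\{0,4,\ldots,4(\ell-1)\}$ under (L), and on $[0,\ell]$ under (C). Then
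\[
\PP(T^\pm-R\geq t_\pm)\leq\PP(T^\pm\geq t_\pm)\leq\PP(T^\pm+R\geq t_\pm).
\]
It suffices to prove \eqref{eq:main} with its first two terms replaced by $\sum_\pm\PP(T^\pm+R'\geq t_\pm)$, for both $R'=R$ and $R'=-R$. Put $\chi(\zeta)=\E e^{\zeta R'}$.

\emph{Step 2: inversion.} By Fourier inversion and \eqref{eq:slice},
\begin{equation}\label{eq:inv}
\PP(T^\pm+R'\geq t_\pm)=\frac1{2\pi^2\varpi}\iint G_\pm(\zeta,u)\chi(\zeta)e^{-\zeta t_\pm}K(\zeta)\,du\,ds .
\end{equation}
Here $|u|\leq\pi/2$. Under (L), $|s|\leq\pi/4$ and $K(\zeta)=4/(1-e^{-4\zeta})$. Under (C), $s\in\mathbb R$ and $K(\zeta)=1/\zeta$. In both cases $|K(\zeta)|\leq C/|\zeta|$ and $|\chi(\zeta)|\leq C\min\{1,(\ell|s|)^{-10/\gamma}\}$. By \eqref{eq:crude}, the range $|s|>N^\gamma/\ell$ contributes $O(N^{-9}Me^{-\theta t})$.

Lemma \ref{lem:high} covers the remaining frequencies outside $\mathcal C$, for the following reasons.
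\begin{itemize}
\item If $\ell=\lfloor N^{1.1}\rfloor$, then (i) holds because $k\leq N$.
\item Otherwise, under (C), $\ell\geq\ell_0\geq N^{2\gamma}k$ by the inequality of arithmetic and geometric means, so (i) holds.
\item Otherwise, under (L), $N^\gamma/\ell\leq N^{1/2+2\gamma}/k^2$, so (ii) holds.
\end{itemize}
These frequencies contribute $O(N^{-9}Me^{-\theta t})$, as does the additive error in Lemma \ref{lem:low}. The same reduction to $\mathcal C$ applies to $\PP(T_0\geq t)$, which is case (L) for a ranking, with $R=0$.

On $\mathcal C$ substitute $x=\sigma s$ and $y=N^{1/2}u$, and write $\zeta=\theta\tau$ with $\tau=1+\ii x/z$. Let $\mathcal G$ be the standard Gaussian measure in $(x,y)$. Both kernels equal $\zeta^{-1}\{1+O(|\zeta|)\}$ on $\mathcal C$. Lemma \ref{lem:low} gives
\[
\PP(T_0\geq t)=\Lambda\Big\{\int\tau^{-1}d\mathcal G+o(1)\Big\}.
\]
The integral equals $\int(1+x^2/z^2)^{-1}d\mathcal G\in[c,1]$, which proves \eqref{eq:null}.

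Next subtract the integrands in \eqref{eq:inv} before approximating their common factor. The difference to be estimated equals
\begin{equation}\label{eq:diff}
2\Lambda\int_{\mathcal C}\{1+o(1)\}\,\frac{\Gamma-1}{\tau}\,d\mathcal G+o(\Lambda\nu),
\end{equation}
where the $o(1)$ is uniform and
\[
\Gamma=\frac12\sum_\pm\exp\{-\theta\omega\tau-\eta\tau^2/2\mp\tau\theta(\widetilde q+a)+\rho_\pm\}.
\]
The terms $\rho_\pm$ collect the error in Lemma \ref{lem:low}, the factor $\chi$ and, under (C), the ratio of the two kernels. By \eqref{eq:small} and \eqref{eq:ell},
\[
\rho_\pm=O\{N^{-1/5}\eta|\tau|^2+\theta(\ell-1)|\tau|\}=o(\nu)|\tau|^2 .
\]
Since $\theta|\omega|\to0$, we also have, uniformly on $\mathcal C$,
\[
\theta(\widetilde q+a)=\theta q+O(N^{-1/5}\eta^{1/2}+\theta|\omega|)=\theta q+o(\nu^{1/2}).
\]

\emph{Step 3: the central integral.} By passing to subsequences, assume that $\eta$ has a limit in $[0,\infty]$. Recall that $q$ is real and $\theta|q|\leq C\eta^{1/2}$.

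Suppose first that $\eta\to0$. Then $\nu\to0$, and the odd terms cancel between the two signs. We obtain $|\Gamma-1|\leq C\nu|\tau|^2\exp(C\nu|\tau|^2)$ and, at each fixed $(x,y)$,
\[
\Gamma-1=-\theta\omega\tau-(\eta-\theta^2q^2)\tau^2/2+o(\nu).
\]
Since $|\tau|^2\leq1+Cx^2$, dominated convergence applies after division by $\nu$. As $\int\tau\,d\mathcal G=1$, the integral in \eqref{eq:diff} is $-\theta\omega-(\eta-\theta^2q^2)/2+o(\nu)$. This agrees with \eqref{eq:main}.

Suppose next that the limit of $\eta$ is positive or infinite. Then $\nu$ is bounded below. Also $z\to\infty$, because $\eta/z^2=D/\sigma^2\to0$. Thus $\tau\to1$ pointwise, and
\[
|\Gamma|\leq C\exp\{-\eta/2+C\eta^{1/2}+o(1)x^2\}.
\]
It follows that $\Gamma-e^{-\theta\omega-\eta/2}\cosh(\theta q)\to0$ pointwise; when $\eta\to\infty$, both terms tend to zero. Dominated convergence again gives \eqref{eq:main}.
\end{proof}

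The remaining populations have a deficit large enough for a cruder argument.

\begin{lemma}\label{lem:large}
Assume \eqref{eq:range}. If $\eta>\log^2N$ throughout the sequence, or if $\liminf D/\sigma^2>0$, then
\[
\limsup\frac{\PP(|T|\geq t-N)}{\PP(|T_0|\geq t)}<1 .
\]
\end{lemma}

\begin{proof}
By Markov's inequality, \eqref{eq:slice}, \eqref{eq:crude} and \eqref{eq:null}, the ratio is at most $CN^{1/2}ze^{-\eta/3}$. This tends to zero when $\eta>\log^2N$.

It remains to treat $\eta\leq\log^2N$ and $D\geq\Delta\sigma^2$ for a constant $\Delta\in(0,1)$. Then $z=O(\log N)$. By \eqref{eq:hw},
\[
\PP\{|Q(\xi)|>N^{1.1}\}\leq C\varpi^{-1}\exp(-cN^{0.1})=o(\Lambda).
\]
We may therefore replace the numerator by $\PP(|L|\geq t-2N^{1.1})$, and assume that $z$ has a limit $z_\infty\in(0,\infty]$.

If $z_\infty<\infty$, the finite-population central limit theorem \citep{ER} shows that the denominator tends to $2\Phi(-z_\infty)$. Since $\|d\|^2\leq(1-\Delta)\sigma^2$, the numerator has upper limit at most $2\Phi\{-z_\infty(1-\Delta)^{-1/2}\}$. On subsequences with $\|d\|/\sigma\to0$, use Chebyshev's inequality for this last bound.

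If $z_\infty=\infty$, apply the analog of \eqref{eq:slice} to $L$, using $|\cosh(\theta d_i+\ii u)|\leq e^{-cu^2}\cosh(\theta d_i)$ for $|u|\leq\pi/2$. This gives $\E e^{\theta L}\leq CMe^{-\eta/3}$. As $L$ is symmetric, the ratio is at most $Cze^{-\Delta z^2/3}\to0$.
\end{proof}

\subsection*{S5\quad Proofs of Theorems \ref{thm:test} and \ref{thm:int} and Corollary \ref{cor:hl}}

Put $\kappa=12/5$ for Theorem \ref{thm:test} and $\kappa=27/5$ for Theorem \ref{thm:int}. Take $\gamma=\min(0.01,\varepsilon/6)$. Rankings give equality in Theorem \ref{thm:test} by definition. If any other assertion fails, there is a sequence of admissible levels and populations, with $N\to\infty$, whose error probability is at least $\alpha_N$. For Theorem \ref{thm:test}, none of these populations is a ranking. Put $t=4c_\alpha$, so that $\PP(|T_0|\geq t)=\alpha_N$.

\emph{The size of $t$.} Since $\alpha\leq1-\varepsilon$, the central limit theorem bounds $t/\sigma$ away from zero. For lattice points $t_1\sim C_1\sigma N^{1/4}$, \eqref{eq:null} gives
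\begin{equation}\label{eq:md}
\log\PP(|T_0|\geq t_1)\sim-C_1^2N^{1/2}/2 .
\end{equation}
If $C_1^4>4/(\kappa+\varepsilon)$, this probability is eventually below $\alpha$, so $t\leq t_1$. Hence \eqref{eq:range} holds and $\limsup z^4/N\leq4/(\kappa+\varepsilon)$.

\emph{Reduction to small deficits.} For large $N$, $|\E T|=|\beta|/(N-1)\leq(D/N)^{1/2}\leq N$. Every error event is thus contained in $\{|T|\geq t-N\}$. By Lemma \ref{lem:large}, we may pass to a subsequence satisfying \eqref{eq:small}.

Since $\theta^4\sim9z^4/N^6$, Proposition \ref{prop:def}(c) gives
\[
\theta^2q^2\leq\{\kappa/4+o(1)\}\frac{z^4}N\,\eta\leq\rho\eta
\]
for a constant $\rho<1$. For $\omega\geq0$, the inequality $\cosh x\leq e^{x^2/2}$ yields
\[
e^{-\theta\omega-\eta/2}\cosh(\theta q)-1\leq e^{-\theta\omega-(1-\rho)\eta/2}-1\leq-c'\nu
\]
for a constant $c'>0$. So the left side of \eqref{eq:main} is eventually negative whenever $\omega\geq0$ and $\nu>0$. It remains to choose $\omega$ and $a$.

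\emph{Theorem \ref{thm:test}.} Here $\beta=0$, and by \eqref{eq:dec} the test rejects when $|T|\geq t$. Use (L) with $\omega=a=0$. We have $\nu>0$ because the population is not a ranking.

\emph{Theorem \ref{thm:int}(a).} The error event is $|T-\E T|>t$. It equals $\{T\geq t_+\}\cup\{T\leq-t_-\}$, where $t_+$ and $-t_-$ are lattice points of $T$ and $t_\pm=t\pm\E T+e_\pm$ with $e_\pm\in(0,4]$. Use (L) with $\omega=(e_++e_-)/2>0$ and $a=\E T+(e_+-e_-)/2$.

\emph{Theorem \ref{thm:int}(b).} The error event is $|T-\E T|>t+N^{1/2+\varepsilon}$. Use (C) with $\omega=N^{1/2+6\gamma}$ and $a=\E T$.

In each case the error probability is eventually below $\alpha_N$, a contradiction.\qed

\medskip
For Corollary \ref{cor:hl}, suppose first that the $N(N-1)$ differences are distinct. The population $W_{ij}=\ind\{Y_i(1)-\Delta^*>Y_j(0)\}$ is of threshold type and has $\lambda=1/2$. By Theorem \ref{thm:test}, $j\leq U\leq n^2-j$ with probability at least $1-\alpha$, and on that event the interval covers $\Delta^*$.

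In general, an arbitrarily small perturbation of the outcomes makes the differences distinct. The endpoints and $\Delta^*$ are continuous in the outcomes, and there are finitely many assignments. Every assignment on which the closed interval fails therefore still fails after a sufficiently small perturbation. The bound carries over to the original outcomes.\qed

\subsection*{S6\quad Proof of Theorem \ref{thm:sharp}}

Finiteness and the upper bounds follow from Theorems \ref{thm:test} and \ref{thm:int}. For the lower bounds, let $\kappa$ be as in \S S5 and fix $\kappa'\in(0,\kappa)$. Let $\alpha\to0$, and take even $N\sim\kappa'\log^2(1/\alpha)$. Put $t=4c_\alpha$. By \eqref{eq:md} and monotonicity of the tail, $z^4/N\to4/\kappa'$. We construct populations whose error probability exceeds $\alpha$.

\emph{Block populations.} Divide the units into consecutive blocks, with all outcomes in a later block above all outcomes in an earlier one. In a block of sign $+$, every treated outcome exceeds every control outcome. In a block of sign $-$, the reverse holds. All $2N$ outcomes can be taken distinct.

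Between blocks $B_{ij}=0$. Within a block $H_{ij}=0$, $B_{ij}$ is the sign of the block, and $d_i$ is the block average $\bar r$ of $r$. A block of size $m$ contributes
\[
\frac{m^3-m}3-\binom m2\ \text{ to }D,\qquad\pm\binom m2\ \text{ to }\beta,\qquad\pm\binom m2\bar r^{\,2}\ \text{ to }Q(d).
\]

Let $\phi$ be a step function on $[-1,1]$ that never vanishes, and let ${\rm av}$ denote the average over $[-1,1]$. Put $m_0=N^{0.7}$. Keep the last $\lfloor N^{0.8}\rfloor$ units in reserve as singletons, and place the other $N'$ units at equally spaced points of $[-1,1]$. On each step of $\phi$, use blocks of size $\lfloor m_0|\phi|\rfloor$ with the sign of $\phi$. The $O(m_0)$ leftover units are singletons. Then
\[
D\sim\frac{Nm_0^2}3{\rm av}(\phi^2),\quad Q(d)=\frac{N^3m_0}2\{{\rm av}(x^2\phi)+o(1)\},\quad\beta=\frac{N'm_0}2{\rm av}(\phi)+O(m_0^2).
\]
Consequently,
\begin{equation}\label{eq:ratio}
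\frac{Q(d)^2}{DN^5}\longrightarrow\frac34\,\frac{\{{\rm av}(x^2\phi)\}^2}{{\rm av}(\phi^2)} .
\end{equation}

For the interval, let $\phi$ approximate $x^2$. The limit is then arbitrarily close to $3/20$.

For the test, let $\phi$ have average zero and approximate $x^2-1/3$. The limit is then arbitrarily close to $1/15$, and $\beta=O(m_0^2)$. By Gauss's theorem, $|\beta|$ is a sum of three triangular numbers. Three blocks of size $O(m_0)$, formed from the reserve, therefore make $\beta$ exactly zero. They change $D$ by $O(m_0^3)$ and $Q(d)$ by $O(m_0^2N^2)$, so \eqref{eq:ratio} is preserved.

\emph{The error probability.} In either case we can choose $\phi$ so that $\theta^2q^2/\eta$ tends to a limit $\rho$ arbitrarily close to $\kappa/\kappa'$. In particular we can take $\rho>1$. Also $\eta$ is of exact order $N^{-0.1}$, so \eqref{eq:small} holds and $\theta=o(\eta)$. With the choices of $\omega\in[0,4]$ and $a$ in \S S5, Proposition \ref{prop:exp} shows that the error probability equals
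\[
\alpha_N+\{\rho-1+o(1)\}\Lambda\eta .
\]
By minimality of $c_\alpha$, we have $\alpha<\PP(|T_0|\geq t-4)$. The same proposition, applied to a ranking with $\omega=-4$ and $a=0$, shows that this probability is $\alpha_N+O(\Lambda\theta)$. The error probability therefore exceeds $\alpha$ for all small $\alpha$. Letting $\kappa'\uparrow\kappa$ completes the proof.\qed

\subsection*{S7\quad Proof of Proposition \ref{prop:lim}}

(a) Put $\pi_0=1-\pi_1$ and $\Delta=|\pi_0-\pi_1|$. Take a block population with one block of $\lfloor pN\rfloor$ units at each end and singletons elsewhere, where $0<p<1/2$. Give the top block the sign of $\pi_0-\pi_1$ and the bottom block the opposite sign. Then $\beta=0$, so $\lambda=1/2$.

Let $\overline\epsilon_{i,\cdot}$ and $\overline\epsilon_{\cdot,i}$ be the centered row and column means of $W$. By Theorem 1 of \citet{ChenLi}, with adjustment coefficient zero, $N^{1/2}(\widehat\lambda-\lambda)$ is asymptotically normal with mean zero and variance
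\[
\frac1{\pi_0\pi_1}\lim\frac1N\sum_i(\pi_0\overline\epsilon_{i,\cdot}-\pi_1\overline\epsilon_{\cdot,i})^2 .
\]
Up to $o(1)$, the term in parentheses is $i/N-1/2$ for a singleton and $\pm(1-p+\Delta p)/2$ in the two blocks. Its mean square tends to
\[
\frac1{12}+\Delta p^2(1-p)+p^3\Big(\frac{\Delta^2}2-\frac16\Big).
\]
For small $p$ this exceeds $1/12$, the value for a ranking. The limiting rejection probability therefore exceeds $\alpha$.

(b) Fix a large even integer $J$, and let $N=J^2m^2$ with $m\to\infty$. Let treatment have no effect, let the outcomes be tied in consecutive groups of $m$, and score ties as $1/2$. Then $B=0$, $T=L$ and $\delta=N(m^2-1)/3$. The $d_i$ differ by multiples of $2m$, and $L$ is symmetric, so $|L|$ lies in a single coset of $4m\Z$. Write $x^+$ for the first point of this coset at or above $x$.

Fix a smooth probability density $f$ with compact support in $(z_{1-\alpha_2/2},z_{1-\alpha_1/2})$, and put $\psi(x)=\int_0^{|x|/\sigma}f$. By majorization, $d$ is a convex combination of permutations of $r$. By exchangeability and Jensen's inequality, $L$ is below $T_0$ in convex order. Applying this to $x^2\sup|\psi''|/2\pm\psi(x)$ gives
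\begin{equation}\label{eq:smooth}
|\E\psi(L)-\E\psi(T_0)|\leq C\delta/\sigma^2\leq C/(J^2N).
\end{equation}

Suppose that coverage held at every level in $[\alpha_1,\alpha_2]$ for all large $m$. Since $N^2e_N=o(m)$, uniformly for $x/\sigma$ in the support of $f$ we would have
\[
\PP(|L|\geq x)=\PP(|L|\geq x^+)\leq\PP\{|T_0|\geq x^+-o(m)\}.
\]
By Proposition \ref{prop:exp} for a ranking, the right side is at most
\[
\PP(|T_0|\geq x)-c(x^+-x)/\sigma+o(m/\sigma).
\]
Integrate against $\sigma^{-1}f(x/\sigma)\,dx$. Under this density $x^+-x$ has mean $\{2+o(1)\}m$, so
\[
\E\psi(L)-\E\psi(T_0)\leq-cm/\sigma\leq-c/(JN).
\]
The constants do not depend on $J$. For large $J$ this contradicts \eqref{eq:smooth}.\qed

\end{document}
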